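\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{natbib}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}

\title{{\bf Zeta Zeros and the Limits of Estimating Recoverability\\
in Binomial Logistic Mixtures}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately label recoverability, the conditional mutual information between a response and its latent label, can be estimated in a binomial logistic mixture with an unrestricted number of components. The covariates are $p$-dimensional Gaussian and there is no intercept. For $p\ge4$, the answer changes sharply between three and four trials. With four or more trials, the minimax error from $n$ observations is of exact order $\sqrt{\log n/n}$. With two or three trials, no estimator has error of smaller order than $n^{-3/(2p)}$. The obstruction comes from the Riemann zeta function: each nontrivial zero yields two mixtures with nearly the same observed-data distribution but different recoverability. An estimator built from binomial over-dispersion shows that the minimax error is $n^{-(2-\Theta)/p+o(1)}$, where $\Theta$ is the supremum of the real parts of the zeros. The exponent therefore equals $3/(2p)$ if and only if the Riemann hypothesis holds. Detectability, in contrast, is estimable at a nearly parametric rate for every number of trials.
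\end{abstract}

\section{Introduction}
\label{sec:intro}

Mixtures of logistic regressions are often fitted in order to assign observations to latent classes, and a good fit does not guarantee that the assignments are informative. \citet{hs2026} made this distinction quantitative. They split a complete-data divergence into a detectability $D_m^*$ and a recoverability $R_m^*=I(Z;Y|X)$, and showed that BIC can select two components while $R_m^*$ tends to zero. To flag such fits they proposed a plug-in diagnostic for $R_m^*$. They present it only as a screening device, and they leave mixtures with more than two components for future work. An analyst who does not know the number of components would like a diagnostic that is accurate whatever this number is. We ask how accurate such a diagnostic can be.

Related work concerns other targets. Identifiability of logistic mixtures is studied by \citet{follmann1991} and \citet{fox2012}. \citet{escanciano2018} shows that distribution functions and quantiles of the mixing distribution are not regularly estimable. \citet{li2026} allow an unrestricted mixing distribution and obtain rates for the regression function of a binary response. These results do not give a rate for $R_m^*$, which involves the entropy of the response within the unobserved components.

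The link between the logistic function and the zeta function is classical. \citet{salem1953} characterized zero-free lines of $\zeta$ by the completeness of weighted dilates of $1/(1+e^t)$. Similar inversions occur in statistical physics \citep{chen1990,hughes1990}. The closest statistical result that we know is due to \citet{caprio2026}. He builds a Berkson-error experiment from tilted logistic laws, in which uniform consistency is equivalent to the Riemann hypothesis. The idea that a zero makes an oscillation in the logarithm of the scale invisible belongs to this line of work. Our setting differs in two respects. The model and the functional were proposed for reasons unrelated to $\zeta$. Moreover, the zeros \emph{on} the critical line already obstruct estimation, so our lower bound is unconditional, and the location of the zeros determines a convergence exponent.

We prove two lower bounds. With $m\in\{2,3\}$ trials and $p\ge3$ covariates, a zero with real part $\vartheta\ge1/2$ forces an error of order at least $n^{-(2-\vartheta)/p}$. With any $m\ge2$ and $p\ge4$, a different construction forces an error of order at least $\sqrt{\log n/n}$. We then construct an estimator that matches the first bound in the exponent and, when $m\ge4$, matches the second up to a constant.

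The results are stated in terms of $\Theta=\sup\{\re\varrho:\zeta(\varrho)=0\}\in[1/2,1]$. The Riemann hypothesis is the statement $\Theta=1/2$. \citet{caprio2026} reports that a proof of it, announced by Alp\"oge, was formally certified in November 2026. We have not examined that proof and do not use it. Granting it, the minimax error with two or three trials is $n^{-3/(2p)+o(1)}$ for every $p\ge3$.

Section~\ref{sec:lower} sets up the problem and states the lower bounds. Section~\ref{sec:upper} gives the estimators and the resulting minimax rates. Section~\ref{sec:discussion} discusses the scope of the results. The Supplementary Material contains the proofs.

\section{Recoverability and Lower Bounds}
\label{sec:lower}

\subsection{Model and notation}

Let $\psi(t)=1/(1+e^{-t})$, let $h$ be the binary entropy function, and let $f_B(\cdot;m,q)$ be the $\Bin(m,q)$ mass function. The label $Z$ is independent of $X$ and equals $k$ with probability $\pi_k$, and
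\[
Y\,|\,Z=k,\,X=x\;\sim\;\Bin\bigl(m,\psi(x^\top\beta_k)\bigr),\qquad X\sim\cN(0,I_p).
\]
Any known nonsingular covariance matrix reduces to this case by a linear change of variables. We identify the mixture with $G=\sum_k\pi_k\delta_{\beta_k}$ and write $\cG$ for the set of all finitely supported distributions on $\R^p$. The observed-data law is $P_G(y|x)=\int f_B(y;m,\psi(x^\top\beta))\,G(d\beta)$. The two functionals of \citet{hs2026} are
\[
D_m^*(G)=\inf_{\gamma\in\R^p}\E\,\KL\bigl(P_G(\cdot|X)\,\|\,\Bin(m,\psi(X^\top\gamma))\bigr),
\qquad R_m^*(G)=I(Z;Y|X).
\]
For estimators based on $n$ independent copies of $(X,Y)$, the minimax error is
\[
\cM_n=\inf_{\widehat R}\,\sup_{G\in\cG}\E_G\bigl|\widehat R-R_m^*(G)\bigr|.
\]
We write $\cM_n(\tau)$ when the supremum is restricted to mixtures with $R_m^*(G)\le\tau$. Both $m$ and $p$ are fixed. Positive constants $c,C$ may change from line to line and never depend on $n$, $\tau$ or $G$.

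\subsection{Recoverability and its decomposition}

Expanding the logarithm of the binomial mass function gives
\begin{equation}\label{eq:decomp}
R_m^*(G)=S(G)-mL(G),
\end{equation}
where
\[
S(G)=\E_G\Bigl[\log\tbinom mY-\log P_G(Y|X)\Bigr],\qquad
L(G)=\int\E\,h\bigl(\psi(X^\top\beta)\bigr)\,G(d\beta).
\]
The term $S$ depends only on the observed-data law. The term $L$ is linear in $G$ but refers to the unobserved components. We use \eqref{eq:decomp} to define $R_m^*$ for every distribution $G$, and we extend $L$ linearly to finite complex measures.

When $m=1$, the mixtures $(\delta_\beta+\delta_{-\beta})/2$ all make $Y$ a fair coin, while their recoverabilities fill $[0,\log2)$. No consistent estimator exists, so we take $m\ge2$ when estimating $R_m^*$.

\subsection{Difficulty with two or three trials}

Three even, exponentially decaying functions govern the problem:
\[
V_0=h\circ\psi,\qquad V_1=\psi'=\psi(1-\psi),\qquad V_2=\psi'''=V_1-6V_1^2.
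\]
The target $L$ is an average of $V_0$. If $G$ is symmetric under $\beta\mapsto-\beta$ and $m\in\{2,3\}$, the data depend on $G$ only through
\[
v_G(x)=\int V_1(x^\top\beta)\,G(d\beta).
\]
Averages of $V_2$ become observable at $m=4$. Let $\eta(s)=(1-2^{1-s})\zeta(s)$, which is an entire function.

\begin{lemma}[Mellin transforms]\label{lem:mellin}
For $\re s>0$ and $j=0,1,2$, we have $\int_0^\infty V_j(t)t^{s-1}dt=\Gamma(s)\eta_j(s)$, where
\[
\eta_0(s)=(s+1)\eta(s+1),\qquad \eta_1(s)=\eta(s-1),\qquad \eta_2(s)=\eta(s-3).
\]
\end{lemma}

If $\varrho$ is a nontrivial zero of $\zeta$, then so is $1-\varrho$. Hence $\eta_1$ vanishes at $s_0=2-\varrho$, whereas $\eta_0$ does not. This mismatch gives the first lower bound.

\begin{theorem}[Lower bound from a zero]\label{thm:zero}
Let $m\in\{2,3\}$ and $p\ge3$. Let $\varrho$ be a zero of $\zeta$ with real part $\vartheta\in[1/2,1)$ and multiplicity $\ell$. For all $\tau\in(0,1]$ and $n$ with $n\tau^2\ge C$,
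\[
\cM_n(\tau)\;\ge\;c\,\tau\,(n\tau^2)^{-(2-\vartheta)/p}\,\{\log(n\tau^2)\}^{\ell-1}.
\]
If $p=3$ and $\vartheta=1/2$, the power $\ell-1$ can be raised to $\ell-1/2$.
\end{theorem}

Since $\zeta$ has zeros on the critical line, taking $\tau=1$ gives $\cM_n\ge cn^{-3/(2p)}$ unconditionally. The bound also covers weakly recoverable mixtures. At a level $\tau\gg n^{-1/2}$, the error relative to $\tau$ is at least of order $(n\tau^2)^{-3/(2p)}$.

Informally, the construction perturbs the law of $\log\|\beta\|$ by an oscillation of the form $\re(\|\beta\|/B)^{s_0}$ over the range $1\ll\|\beta\|\le B$. Its effect on $v_G(x)$ nearly cancels outside the ball $\|x\|\lesssim1/B$, which has probability of order $B^{-p}$. Its effect on $L$ does not cancel and has order $B^{-(2-\vartheta)}$. The choice $B\asymp n^{1/p}$ gives the rate.

\subsection{A lower bound for every number of trials}

The functions $\eta_1$ and $\eta_2$ have no common zero with $\re s>0$, so the fourth trial removes this obstruction. A second obstruction remains, and it comes from $S$.

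\begin{theorem}[Lower bound from hidden components]\label{thm:hidden}
Let $m\ge2$ and $p\ge4$. Then $\cM_n\ge c\sqrt{\log n/n}$ for all sufficiently large $n$.
\end{theorem}

The proof compares a continuous mixture with one in which half of the mass is moved to $K\asymp\sqrt{n/\log n}$ random pairs of steep components. Each pair produces responses $0<Y<m$ essentially only in a slab of width $1/K$. The data cannot reveal that the slabs are present, although they lower the recoverability by an amount of order $1/K$.

\section{Rate-Optimal Estimation}
\label{sec:upper}

\subsection{Estimation of the observed-data terms}

The quantities that depend only on $P_G$ can be estimated accurately in every dimension.

\begin{proposition}\label{prop:observed}
For every $m\ge1$ and $p\ge1$ there are estimators $\widehat S$ and $\widehat D$ such that, for $n\ge3$,
\[
\sup_{G\in\cG}\E_G|\widehat S-S(G)|\le C\sqrt{\frac{\log n}{n}},\qquad
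\sup_{G\in\cG}\E_G|\widehat D-D_m^*(G)|\le C\frac{\log n}{\sqrt n}.
\]
\end{proposition}

The estimator $\widehat S$ uses the maximized likelihood over a finite set of smoothed mixtures. Its analysis follows the approach of \citet{barron1991} and \citet{libarron2000}.

\subsection{Estimation through over-dispersion}

Define
\[
U_1(Y)=\frac{Y(m-Y)}{m(m-1)},\qquad
U_2(Y)=U_1(Y)-6\,\frac{Y(Y-1)(m-Y)(m-Y-1)}{m(m-1)(m-2)(m-3)},
\]
where $U_2$ is used only when $m\ge4$. By the binomial factorial moments, $\E[U_j(Y)|X,Z]=V_j(X^\top\beta_Z)$. We look for weights that turn these statistics into an unbiased estimator of $L$. One endpoint case requires the following unproved condition, which is assumed only where stated.
\begin{itemize}
\item[(Z)] Every nontrivial zero $\varrho$ of $\zeta$ has $\re\varrho=1/2$ and $|\zeta'(\varrho)|\ge c\,e^{-|\im\varrho|/2}$.
\end{itemize}
We call $\sigma\in(0,p/2]$ \emph{admissible} in each of the following cases:
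\begin{itemize}
\item[(a)] $m\ge4$;
\item[(b)] $m\in\{2,3\}$, and either $\sigma\le1$ or $\sigma<2-\Theta$;
\item[(c)] $m\in\{2,3\}$, $\sigma=3/2$, and (Z) holds.
\end{itemize}

\begin{proposition}[Over-dispersion representation]\label{prop:weights}
Let $\sigma$ be admissible. There are real functions $w_1,w_2$ on $(0,\infty)$, with $w_2=0$ if $m\le3$, such that
\[
\E\,V_0(X^\top\beta)=\sum_{j=1}^2\E\bigl[w_j(\|X\|)V_j(X^\top\beta)\bigr]\qquad\text{for all }\beta\in\R^p.
\]
They satisfy $|w_j(r)|\le Cr^{\sigma-p}$ for $r\le1$ and $|w_j(r)|\le Cr^C$ for $r\ge1$.
\end{proposition}

\citet{hs2026} point out that over-dispersion does not reveal individual labels. Proposition~\ref{prop:weights} shows that it does determine the within-component entropy, and so $R_m^*$ is identified for every $m\ge2$. The weights may have infinite variance because of their singularity at the origin. We therefore trim them, as is usual for irregular inverse weights \citep{khan2010}, and set
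\[
\widehat R=\widehat S-\frac mn\sum_{i=1}^n I\bigl(\|X_i\|>n^{-1/p}\bigr)\sum_{j=1}^2w_j(\|X_i\|)U_j(Y_i).
\]

\begin{theorem}[Upper bound]\label{thm:upper}
For every admissible $\sigma$ and $n\ge3$,
\[
\sup_{G\in\cG}\E_G|\widehat R-R_m^*(G)|\le C\Bigl(n^{-\sigma/p}+\sqrt{\log n/n}\Bigr).
\]
\end{theorem}

\subsection{Implications of the bounds}

\begin{corollary}[Minimax rates]\label{cor:rates}
As $n\to\infty$, the following statements hold.
\begin{enumerate}
\item If $m\ge4$ and $p\ge4$, then $\cM_n\asymp\sqrt{\log n/n}$.
\item If $m\in\{2,3\}$ and $p\ge3$, then $\cM_n=n^{-(2-\Theta)/p+o(1)}$.
\item In the same setting, put $r_n=n^{-3/(2p)}$ for $p\ge4$ and $r_n=\sqrt{\log n/n}$ for $p=3$. Then $\cM_n\ge cr_n$. If $\cM_n=O(r_n)$, then all nontrivial zeros of $\zeta$ are simple and lie on the critical line. If (Z) holds, then $\cM_n\asymp r_n$.
\item In all remaining cases with $m\ge2$, we have $cn^{-1/2}\le\cM_n\le C\sqrt{\log n/n}$.
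\end{enumerate}
\end{corollary}

For $p\ge4$, a diagnostic with error $\varepsilon$ thus needs at least $c\varepsilon^{-2p/3}$ observations when there are three trials. With four trials, the necessary and sufficient number is of order $\varepsilon^{-2}\log(1/\varepsilon)$. The third trial leaves the exponent unchanged, and so does every trial after the fourth.

The corollary also adds a second gap to the one found by \citet{hs2026}. Their gap separates detecting a mixture from recovering its labels. With two or three trials, even measuring how recoverable the labels are is polynomially harder, for $p\ge4$, than measuring how detectable the mixture is.

\section{Concluding Remarks}
\label{sec:discussion}

We have found the minimax exponent for estimating recoverability for every number of trials and every dimension. A factor $\sqrt{\log n}$ is unresolved in part~4 of Corollary~\ref{cor:rates}. With two or three trials and $p\ge3$, attaining the lower bound $r_n$ up to a constant would prove that all zeta zeros are simple.

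The lower bounds let the number of components and the size of the coefficients grow with $n$. They do not conflict with the consistency of the plug-in diagnostic at a fixed two-component mixture. They are also asymptotic. The constant in our proof of Theorem~\ref{thm:zero} is extremely small, and we do not claim that the effect is visible at practical sample sizes. We have not studied how to compute $\widehat S$ efficiently.

The upper bounds use the known Gaussian design and the absence of an intercept. If component-specific intercepts are allowed, the lower bounds remain valid, but $R_m^*$ is no longer identified over all finite mixtures. Indeed, an intercept-only mixture reveals only $m$ moments of the success probability, and $h$ is not a polynomial. Models without an intercept arise, for example, in paired comparisons \citep[see][]{li2026}. The rates under other covariate distributions remain open.

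\newpage
\setcounter{equation}{0}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
{\LARGE\bf Supplementary Material}
\end{center}

\section*{Notation and facts used in the proofs}

We write $\xi$ for a standard normal variable, $\Pn$ for the sample average, and $\|\nu\|$ for the total variation norm of a measure. The symbol $\int_{(a)}$ denotes $(2\pi i)^{-1}$ times the upward integral along the line $\re s=a$. A function is \emph{polynomially bounded} on a set if its modulus there is at most $C(1+|s|)^C$. For $\re s<p$, put
\[
\mu_p(s)=\E\|X\|^{-s}=2^{-s/2}\,\Gamma\bigl((p-s)/2\bigr)\big/\Gamma(p/2).
\]
This function has no zeros, and $1/\mu_p$ extends to an entire function. By Stirling's formula, $|\mu_p(a+it)|\asymp|t|^{(p-a-1)/2}e^{-\pi|t|/4}$ for bounded $a$ and $|t|\ge1$.

Besides the functional equation, the Euler product and the existence of zeros on the critical line, we use the following unconditional facts from \citet{titchmarsh1986}. Here $t=|\im z|$ is large in (F2)--(F4).
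\begin{itemize}
\item[(F1)] The entire function $(z-1)\zeta(z)$ is polynomially bounded on every right half-plane (Section~5.1).
\item[(F2)] $\zeta$ has no zero with $\re z\ge1$, and there $1/\zeta(z)=O(\log^7t)$ (Chapter~3).
\item[(F3)] There are $O(\log t)$ zeros $\varrho$ with $|\im(z-\varrho)|\le1$. Summing over them, $\log|\zeta(z)|=\sum\log|z-\varrho|+O(\log t)$ uniformly for $-1\le\re z\le2$ (Theorems~9.2 and 9.6(B)). Hence $|\zeta(z)|\ge t^{-C}$ at points of this strip whose distance from the zeros exceeds a fixed positive number.
\item[(F4)] Every interval $(T,T+1)$ with $T$ large contains a $t$ such that $|\zeta(a\pm it)|\ge t^{-C}$ for all $a\in[-1,2]$ (Theorem~9.7).
\end{itemize}

\section{Proofs for Section~\ref{sec:lower}}

\subsection{Proof of Lemma~\ref{lem:mellin}}

\begin{proof}
For $t>0$ we have $\psi(t)=\sum_{l\ge0}(-1)^le^{-lt}$ and $V_0(t)=\log(1+e^{-t})+t\{1-\psi(t)\}$. Thus $V_0$, $V_1$ and $V_2$ equal $\sum_{l\ge1}(-1)^{l-1}b_le^{-lt}$ with $b_l=t+1/l$, $b_l=l$ and $b_l=l^3$, respectively. Termwise integration proves the formulas for $\re s>4$. Both sides are holomorphic for $\re s>0$.
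\end{proof}

By (F1) and Stirling's formula, the transforms decay exponentially on vertical lines. Mellin inversion therefore gives
\begin{equation}\label{eq:inversion}
V_j(t)=\int_{(a)}\Gamma(s)\eta_j(s)|t|^{-s}\,ds\qquad(a>0,\ t\ne0).
\end{equation}

\subsection{Auxiliary lemmas}

\begin{lemma}[Passage to general mixing distributions]\label{lem:finite}
The value of $\cM_n$ is unchanged if $G$ ranges over all distributions on $\R^p$. Moreover, $\cM_n(\tau)$ is at least the minimax error over all distributions with $R_m^*(G)<\tau$.
\end{lemma}

\begin{proof}
Since $0\le R_m^*\le\log(m+1)$, we may restrict estimators to this range. Given $G$, take $G_l\in\cG$ converging weakly to $G$. Then $P_{G_l}(y|x)\to P_G(y|x)$ for all $(x,y)$. By bounded convergence, $R_m^*(G_l)\to R_m^*(G)$ and the laws of the sample converge in total variation. The risk of any bounded estimator at $G_l$ therefore converges to its risk at $G$.
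\end{proof}

\begin{lemma}[A nearly invisible perturbation]\label{lem:perturb}
Let $p\ge3$, let $\varrho,\vartheta,\ell$ be as in Theorem~\ref{thm:zero}, and put $\sigma_0=2-\vartheta$. There is $u_0>0$ such that, for every interval $I=[T_0,T]\subset[u_0,\infty)$, some symmetric signed measure $\nu$ on $\R^p$ satisfies
\[
\nu(\R^p)=0,\qquad \|\nu\|\le Ce^{\sigma_0T},\qquad
L(\nu)\ge\frac12\int_Iu^{\ell-1}du,\qquad \E\,v_\nu(X)^2\le C\Lambda_I.
\]
Here $\Lambda_I=\int_Ie^{(2\sigma_0-p)u}du$, and $C$ does not depend on $I$.
\end{lemma}

\begin{proof}
Put $s_0=2-\varrho$, so that $\re s_0=\sigma_0\in(1,3/2]$. By the functional equation, $\eta_1$ has a zero of order $\ell$ at $s_0$.

\emph{Step 1 (a measure at one scale).} Define
\[
\Phi(s)=\frac{s\,e^{s^2}}{\mu_1(s)(s-s_0)^\ell},\qquad
\phi(w)=\int_{(a)}\Phi(s)e^{sw}\,ds\quad(a<\sigma_0).
\]
The function $\Phi$ is holomorphic for $\re s<\sigma_0$. The factor $e^{s^2}$ makes it decay faster than exponentially in vertical strips, and the same factor justifies every contour shift in this proof. Hence $\phi$ does not depend on $a$, and the choices $a=\pm1$ give $|\phi(w)|\le Ce^{-|w|}$. By Fourier inversion, $\int\phi(w)e^{-sw}dw=\Phi(s)$ for $|\re s|<1$.

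Consider the symmetric complex measures
\[
\nu_u=\int_\R\phi(w-u)\,\cN(0,e^{2w}I_p)\,dw.
\]
They have $\|\nu_u\|\le C$ and total mass $\Phi(0)=0$. If $\beta\sim\cN(0,e^{2w}I_p)$ and $x\ne0$, then $\E|x^\top\beta|^{-s}=\mu_1(s)e^{-sw}\|x\|^{-s}$ on $\re s=1/2$. So \eqref{eq:inversion} and Fubini's theorem give
\begin{equation}\label{eq:nuu}
\int V_j(x^\top\beta)\,\nu_u(d\beta)=\int_{(1/2)}\Psi_j(s)e^{-us}\|x\|^{-s}\,ds,
\qquad \Psi_j(s)=\frac{\Gamma(s+1)\eta_j(s)e^{s^2}}{(s-s_0)^\ell}.
\end{equation}
The function $\Psi_1$ is holomorphic for $\re s>-1$. In the same region $\Psi_0$ has a single pole, at $s_0$. Its order is exactly $\ell$, because $\eta$ has no zero with real part above one.

\emph{Step 2 (effect on $L$).} Taking the expectation over $X$ in \eqref{eq:nuu} gives $L(\nu_u)=\int_{(1/2)}\Psi_0(s)\mu_p(s)e^{-us}ds$. Move the line to $\re s=2$, which is allowed because $p>2$. The new integral is $O(e^{-2u})$. The residue at $s_0$ is $e^{-us_0}$ times a polynomial in $u$ of exact degree $\ell-1$. Hence, for some complex $c_0\ne0$,
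\[
e^{us_0}L(\nu_u)=c_0u^{\ell-1}\{1+o(1)\}\qquad(u\to\infty).
\]
Set $\nu=\re\{c_0^{-1}\int_Ie^{us_0}\nu_u\,du\}$. The first three claims follow when $u_0$ is large.

\emph{Step 3 (effect on the data).} Put $J(s)=\int_Ie^{u(s_0-s)}du$. Then $v_\nu(x)=\re\{c_0^{-1}\tilde v(\|x\|)\}$, where
\[
\tilde v(r)=\int_{(1/2)}\Psi_1(s)J(s)r^{-s}ds=\int_{(p/2)}\Psi_1(s)J(s)r^{-s}ds.
\]
This shift crosses no pole, since the zero of $\eta_1$ cancels the denominator of $\Psi_1$. The density of $\|X\|$ is at most $Cr^{p-1}$, and $\Psi_1$ is bounded on $\re s=p/2$. Two applications of Plancherel's theorem now give
\[
\E\,v_\nu(X)^2\le C\int_0^\infty|\tilde v(r)|^2r^{p-1}dr
\le C\int_\R|J(p/2+it)|^2dt\le C\Lambda_I.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:zero}}

\begin{proof}
Let $T=p^{-1}\log(n\tau^2)$, and let $c_1$ be a small constant. Choose
\[
(I,\epsilon)=
\begin{cases}
\bigl([T-1,T],\ c_1\tau e^{-\sigma_0T}\bigr)&\text{if }2\sigma_0<p,\\
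\bigl([T/2,T],\ c_1\tau e^{-\sigma_0T}T^{-1/2}\bigr)&\text{if }2\sigma_0=p.
\end{cases}
\]
The second case is $p=3$, $\vartheta=1/2$. Take $\nu$ from Lemma~\ref{lem:perturb}. In both cases $n\epsilon^2\Lambda_I\le Cc_1^2$, and $\epsilon\|\nu\|\le\tau/2$ if $c_1$ is small. With the Jordan decomposition $\nu=\nu_+-\nu_-$, define the symmetric distributions
\[
G_\pm=\bigl(1-\epsilon\|\nu\|/2\bigr)\delta_0+\epsilon\nu_\pm.
\]
Mutual information is at most the average divergence of the components from any fixed law. Using $\Bin(m,1/2)$, we get $R_m^*(G_\pm)\le(\epsilon\|\nu\|/2)\,m\log2<\tau$.

For symmetric $G$ and $v=v_G(x)$, the vector $P_G(\cdot|x)$ equals
\[
\bigl(\tfrac12-v,\ 2v,\ \tfrac12-v\bigr)\quad(m=2),\qquad
\bigl(\tfrac{1-3v}2,\ \tfrac{3v}2,\ \tfrac{3v}2,\ \tfrac{1-3v}2\bigr)\quad(m=3).
\]
Thus $|P_{G_+}(y|x)-P_{G_-}(y|x)|\le2\epsilon|v_\nu(x)|$. The atom at zero ensures that $P_{G_\pm}(y|x)\ge1/16$. Bounding the KL divergence of one observation by its $\chi^2$ divergence, we find that the KL divergence between the two laws of the sample is at most $Cn\epsilon^2\Lambda_I$. By Pinsker's inequality, their total variation distance $\TV$ is at most $1/2$ if $c_1$ is small.

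Since $q\log q$ is Lipschitz on $[1/16,1]$, we also have $|S(G_+)-S(G_-)|\le C\epsilon\Lambda_I^{1/2}$. By \eqref{eq:decomp}, for large $T$,
\[
R_m^*(G_-)-R_m^*(G_+)\ge\epsilon\Bigl(\int_Iu^{\ell-1}du-C\Lambda_I^{1/2}\Bigr)\ge\frac\epsilon2\int_Iu^{\ell-1}du.
\]
Here we used that $\Lambda_I\to0$ in the first case and $\Lambda_I=T/2$ in the second. Le Cam's two-point inequality and Lemma~\ref{lem:finite} give
\[
\cM_n(\tau)\ge\tfrac12\{R_m^*(G_-)-R_m^*(G_+)\}(1-\TV).
\]
This is at least $c\tau e^{-\sigma_0T}T^{\ell-1}$ in the first case and $c\tau e^{-\sigma_0T}T^{\ell-1/2}$ in the second.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hidden}}

For $z\in[0,1]^3$, define the unit vector $u(z)=(1,z)/\|(1,z)\|\in\R^4$.

\begin{lemma}[Overlap of two slabs]\label{lem:overlap}
Let $|a(t)|\le Ce^{-|t|}$, $K\ge1$, and $X\sim\cN(0,\alpha I_4)$ with $\alpha\in\{1,2\}$. The kernel $\kappa(z,z')=K\,\E[a(KX^\top u(z))\,a(KX^\top u(z'))]$ satisfies $|\kappa|\le C$. For $z\ne z'$,
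\[
|\kappa(z,z')|\le\frac{C}{K\|z-z'\|},\qquad
\|\nabla_z\nabla_{z'}\kappa(z,z')\|\le\frac{C}{K\|z-z'\|^3}.
\]
\end{lemma}

\begin{proof}
The first claim follows from $\E e^{-K|\xi|}\le1/K$. Put $t=u(z)^\top u(z')\in(0,1)$ and $d=\|z-z'\|$. The map $u$ is smooth and bi-Lipschitz, so $1-t=\|u(z)-u(z')\|^2/2\asymp d^2$. The same formula gives $\|\nabla_zt\|+\|\nabla_{z'}t\|\le Cd$ and $\|\nabla_z\nabla_{z'}t\|\le C$.

Let $\varphi_t$ be the centered bivariate normal density with variances $\alpha$ and correlation $t$. Then
\[
\kappa=K^{-1}\iint a(b)a(b')\varphi_t(b/K,b'/K)\,db\,db'.
\]
By Fourier inversion, for $l=0,1,2$,
\[
|\partial_t^l\varphi_t|\le C\int_{\R^2}\|\omega\|^{2l}e^{-\alpha(\omega_1^2+2t\omega_1\omega_2+\omega_2^2)/2}d\omega\le C(1-t)^{-l-1/2},
\]
because the quadratic form has eigenvalues $1\pm t$. Hence $|\partial_t^l\kappa|\le CK^{-1}d^{-2l-1}$, and the chain rule completes the proof.
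\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
It suffices to treat $p=4$, since further covariates can be given zero coefficients. Put $N=\lceil(An/\log n)^{1/6}\rceil$ and $K=N^3$, where the constant $A$ is chosen in Step~2. The constants in Steps~1--3 do not depend on $A$.

\emph{Step 1 (the mixtures).} Divide $[0,1]^3$ into $K$ equal cubes indexed by $j\in\{1,\dots,N\}^3$. Let $B_j$ be the cube concentric with the $j$th one and of side $1/(2N)$. Points of $B_j$ and $B_l$ are at distance at least $c\|j-l\|/N$. Let $z=(z_j)$ have independent entries, with $z_j$ uniform on $B_j$, and define
\[
G_z=\frac12\,\cN(0,K^2I_4)+\frac1{4K}\sum_j\bigl(\delta_{Ku(z_j)}+\delta_{-Ku(z_j)}\bigr),\qquad G_0=\E_zG_z.
\]
Write $P_z$ and $P_0$ for the corresponding observed-data laws. The functions
\[
a_y(t)=\tfrac12\bigl\{f_B(y;m,\psi(t))+f_B(y;m,\psi(-t))-I(y\in\{0,m\})\bigr\}
\]
satisfy $|a_y(t)|\le Ce^{-|t|}$, and $0<a_1\le1$ because $m\ge2$. The difference $d_z=P_z-P_0$ is
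\[
d_z(y|x)=\frac{\Delta_y(x)}{2K},\qquad
\Delta_y(x)=\sum_j\bigl\{a_y(Kx^\top u(z_j))-\E_za_y(Kx^\top u(z_j))\bigr\}.
\]
The Gaussian part of $G_0$, restricted to $|x^\top\beta|\le1$, gives
\begin{equation}\label{eq:floor}
P_0(y|x)\ge\frac{c}{K(1+\|x\|)}\qquad\text{for all }(x,y).
\end{equation}

\emph{Step 2 (the slabs cannot be detected).} We use the second-moment method \citep{ingster2003}. Let $\bar P=\E_zP_z^{\otimes n}$, and let $z'$ be an independent copy of $z$. Let $\langle\cdot,\cdot\rangle$ be the inner product for the measure $\lambda(dx,y)=\cN(0,I_4)(dx)/P_0(y|x)$. Then
\[
1+\chi^2(\bar P\,\|\,P_0^{\otimes n})=\sum_{l=0}^n\binom nl\E\langle d_z,d_{z'}\rangle^l,\qquad
\E\langle d_z,d_{z'}\rangle^l=\int\bigl(\E_zd_z^{\otimes l}\bigr)^2d\lambda^{\otimes l}.
\]
Each moment is nonnegative and increases with $\lambda$. By \eqref{eq:floor}, we may replace $\lambda$ by the larger measure $CK\,\cN(0,2I_4)(dx)$. Using $\binom nl\le n^l/l!$, we obtain
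\[
1+\chi^2\le\E\exp\Bigl(\Lambda\sum_jW_j\Bigr),\qquad
\Lambda=\frac{Cn}{K^2}\le\frac{C\log n}{A},\qquad W_j=\sum_l\bar\kappa_{jl}.
\]
Here $\kappa$ is the sum over $y$ of the kernels of Lemma~\ref{lem:overlap} with $a=a_y$ and $\alpha=2$, and
\[
\bar\kappa_{jl}=\tilde\E\bigl[\kappa(z_j,z_l')-\kappa(\tilde z,z_l')-\kappa(z_j,\tilde z')+\kappa(\tilde z,\tilde z')\bigr],
\]
where $\tilde\E$ averages over $(\tilde z,\tilde z')$ uniform on $B_j\times B_l$.

For $l\ne j$, the mixed-derivative bound gives $|\bar\kappa_{jl}|\le CN^{-2}\|j-l\|^{-3}$. These bounds sum over $l$ to at most $CN^{-2}\log N$. For $l=j$ we have $|\bar\kappa_{jj}|\le C$. Since $\|\cdot\|^{-2}$ is locally integrable in $\R^3$,
\[
\E[\bar\kappa_{jj}^2\,|\,z']\le4\sup_{b\in B_j}\E\,\kappa(z_j,b)^2\le CK^{-2}N^2=CN^{-4}.
\]
Given $z'$, the $W_j$ are therefore independent, centered and bounded by $C$, with second moments at most $CN^{-4}\log^2N$. The inequality $e^x\le1+x+x^2e^{|x|}$ yields
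\[
1+\chi^2\le\exp\bigl(C\Lambda^2e^{C\Lambda}N^{-1}\log^2N\bigr).
\]
Fix $A$ so large that $e^{C\Lambda}\le n^{1/12}$. Then $\chi^2\to0$, and so $\TV(\bar P,P_0^{\otimes n})\to0$.

\emph{Step 3 (the slabs lower the recoverability).} The norm $\|\beta\|$ has the same law under $G_z$ and $G_0$. Hence the conditional entropy of $Y$ given $(X,\beta)$ is the same, and
\begin{equation}\label{eq:gap}
R_m^*(G_0)-R_m^*(G_z)=\KL(P_z\|P_0)+\E_X\sum_yd_z(y|X)\log P_0(y|X).
\end{equation}
The last term is $(2K)^{-1}$ times a sum of $K$ independent centered variables. By \eqref{eq:floor}, each variable is bounded by $C\,\E[e^{-K|X_1|}(\log K+\|X\|)]\le CK^{-1}\log K$, where $X_1$ is the first coordinate of $X$. This term is therefore $O_p(K^{-3/2}\log K)=o_p(1/K)$.

For the first term, note that $\E_X\{P_z(1|X)+P_0(1|X)\}\le C/K$. For the Gaussian part this uses $\E\|X\|^{-1}<\infty$. The KL divergence dominates the squared Hellinger distance, so the Cauchy--Schwarz inequality gives
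\begin{equation}\label{eq:kl}
\KL(P_z\|P_0)\ge\frac{\{\E_X|d_z(1|X)|\}^2}{2\,\E_X\{P_z(1|X)+P_0(1|X)\}}\ge\frac cK\bigl\{\E_X|\Delta_1(X)|\bigr\}^2.
\end{equation}

Now let $\kappa$ denote the kernel of Lemma~\ref{lem:overlap} with $a=a_1$ and $\alpha=1$. The lemma gives $\E\kappa(z_j,z_l')\le CN/\{K(1+\|j-l\|)\}$, while $\kappa(b,b)=K\,\E a_1(K\xi)^2\ge c$. Averaging over both $X$ and $z$, for large $n$ we obtain
\[
\E\Delta_1^2=K^{-1}\sum_j\bigl\{\E\kappa(z_j,z_j)-\E\kappa(z_j,z_j')\bigr\}\ge c.
\]
Put $M(x)=\sum_j\E_za_1(Kx^\top u(z_j))$. Since $0<a_1\le1$, independence gives $\E_z\Delta_1(x)^4\le M(x)+3M(x)^2$. Furthermore,
\[
\E M(X)^2=K^{-1}\sum_{j,l}\E\kappa(z_j,z_l')\le CK^{-2}N\cdot KN^2=C.
\]
Thus $\E\Delta_1^4\le C$, and H\"older's inequality gives $\E|\Delta_1|\ge(\E\Delta_1^2)^{3/2}(\E\Delta_1^4)^{-1/2}\ge c$.

Changing one $z_j$ changes $\E_X|\Delta_1(X)|$ by at most $C/K$. By the Efron--Stein inequality, the variance of $\E_X|\Delta_1(X)|$ is at most $C/K$. Together with \eqref{eq:gap} and \eqref{eq:kl}, this shows that $R_m^*(G_0)-R_m^*(G_z)\ge2c_2/K$ with probability tending to one, for some constant $c_2>0$.

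\emph{Step 4 (conclusion).} Suppose that an estimator $\widetilde R$ has risk at most $\varepsilon$ at every distribution $G$. Let $B$ be the event $\{\widetilde R\le R_m^*(G_0)-c_2/K\}$. Steps~2 and~3 and Markov's inequality give
\[
1-o(1)\le P_0^{\otimes n}(B)+\bar P(B^c)\le2K\varepsilon/c_2+o(1).
\]
Hence $\varepsilon\ge c/K\ge c\sqrt{\log n/n}$, and Lemma~\ref{lem:finite} completes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:upper}}

\subsection{Proof of Proposition~\ref{prop:observed}}

\begin{proof}
\emph{Step 1 (a finite set of mixtures).} Take a $(1/n)$-net of the ball of radius $n$ in $\R^p$, with at most $(3n^2)^p$ points. Every $\beta\in\R^p$ has a net point $\beta'$ with $\E|\psi(X^\top\beta)-\psi(X^\top\beta')|\le2/n$. Indeed, shrinking a longer vector to length $n$ costs at most $\E e^{-n|\xi|}\le1/n$, and $\psi$ is Lipschitz. Let $K=\lceil\sqrt{n/\log n}\rceil$, and let $\cF$ consist of the conditional laws
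\[
Q(y|x)=\frac{1+\sum_{k=1}^Kf_B(y;m,\psi(x^\top\beta_k))}{K+m+1}
\]
with all $\beta_k$ in the net. Then $\log(1+|\cF|)\le CK\log n$.

To approximate $P_G$, first draw the $\beta_k$ independently from $G$. Fix $(x,y)$, let $T$ be the sum over $k$ in the numerator, and put $q=P_G(y|x)$. Since $t^b\le1-b+bt$ for $b\in[0,1]$,
\[
\E\frac1{1+T}=\int_0^1\E\,t^T\,dt\le\int_0^1(1-q+qt)^Kdt\le\frac1{(K+1)q}.
\]
By Jensen's inequality, $\E\KL(P_G\|Q)\le\log\{(K+m+1)/(K+1)\}\le m/K$. The map $T\mapsto\log(1+T)$ is $1$-Lipschitz and $f_B(y;m,\cdot)$ is $m$-Lipschitz. Rounding the $\beta_k$ to the net thus adds at most $2mK/n$, and
\[
\min_{Q\in\cF}\KL(P_G\|Q)\le m/K+2mK/n.
\]

\emph{Step 2 (estimation of $S$).} Define
\[
\widehat S=\min_{Q\in\cF}\Pn\Bigl[\log\tbinom mY-\log Q(Y|X)\Bigr],\qquad
W=\max_{Q\in\cF}\Pn\log\frac{Q(Y|X)}{P_G(Y|X)}.
\]
Then $\widehat S+W$ is an average of independent variables with mean $S(G)$. Their variance is at most $C$, because $q\log^2q$ is bounded on $(0,1]$. Next, $\E e^{nW}\le|\cF|$, so Jensen's inequality gives $\E W_+\le n^{-1}\log(1+|\cF|)$. Also $\E W\ge-\min_Q\KL(P_G\|Q)$. It follows that
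\[
\E|W|=2\E W_+-\E W\le C\Bigl(\frac{K\log n}n+\frac1K\Bigr)\le C\sqrt{\frac{\log n}n}.
\]

\emph{Step 3 (estimation of $D_m^*$).} For a unit vector $u$, let $e_u=(m-Y)(X^\top u)_++Y(X^\top u)_-$. For $b\ge0$,
\[
\log\tbinom mY-\log f_B\bigl(Y;m,\psi(bX^\top u)\bigr)=m\log\bigl(1+e^{-b|X^\top u|}\bigr)+be_u.
\]
Hence $D_m^*=\Omega(e_*)-S$, where $e_*=\min_u\E e_u$ and $\Omega(t)=\inf_{b\ge0}\{m\,\E\log(1+e^{-b|\xi|})+bt\}$. The function $\Omega$ is concave and nondecreasing, and $0\le\Omega(t)\le\inf_b(m/b+bt)=2\sqrt{mt}$. Therefore $\Omega'(t)\le\Omega(t)/t\le2\sqrt{m/t}$ almost everywhere, which gives
\[
|\Omega(t)-\Omega(t')|\le4\sqrt m\,|\sqrt t-\sqrt{t'}|.
\]
Let $\bar e_u=\min(e_u,\log n)$. Let $\hat e$ be the minimum of $\Pn\bar e_u$ over a $(1/n)$-net of the unit sphere with at most $(3n)^p$ points. We have $0\le e_u\le m|X^\top u|$ and $|e_u-e_{u'}|\le m|X^\top(u-u')|$. So the minimum of $\E\bar e_u$ over the net is within $C/n$ of $e_*$. By Bernstein's inequality and $\mathrm{Var}(\bar e_u)\le\E\bar e_u\log n$,
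\[
\bigl|\sqrt{\Pn\bar e_u}-\sqrt{\E\bar e_u}\bigr|\le C\sqrt{t\log n/n}
\]
with probability at least $1-2e^{-t}$. A union bound gives $\E|\sqrt{\hat e}-\sqrt{e_*}|\le Cn^{-1/2}\log n$. The estimator $\widehat D=\Omega(\hat e)-\widehat S$ has the stated error.
\end{proof}

\subsection{Multipliers for the over-dispersion weights}

The functional equation can be written as
\[
\eta(s)=-2\pi^{s-1}\sin(\pi s/2)\Gamma(1-s)(1-2^{s-1})\zeta(1-s).
\]
It gives $\eta_j(s)=2\pi^{s-2}\cos(\pi s/2)\Gamma(1-s)F_j(s)$ for $j=0,1,2$, where
\begin{align*}
F_0(s)&=\pi^2s^{-1}(s+1)(1-2^s)\zeta(-s),\\
F_1(s)&=(1-s)(1-2^{s-2})\zeta(2-s),\\
F_2(s)&=-\pi^{-2}(1-s)(2-s)(3-s)(1-2^{s-4})\zeta(4-s).
\end{align*}
By (F1), these functions are entire and polynomially bounded on every left half-plane.

\begin{lemma}[Holomorphic multipliers]\label{lem:multipliers}
In cases (a) and (b) there are functions $A_1,A_2$, holomorphic near the half-plane $\re s\le\sigma$ and polynomially bounded on it, such that $A_1\eta_1+A_2\eta_2=\eta_0$. In case (b) one can take $A_1=F_0/F_1$ and $A_2=0$.
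\end{lemma}

\begin{proof}
It suffices to solve $A_1F_1+A_2F_2=F_0$.

\emph{Case (b).} With $z=2-s$ we have $F_1(s)=(1-2^{-z})(z-1)\zeta(z)$. On $\re z\ge2-\sigma>1/2$ this function has no zero, and its first factor is bounded away from zero. Its reciprocal is polynomially bounded, by (F2) where $\re z\ge1$ and by (F3) on the remaining strip.

\emph{Case (a).} We split a meromorphic function by Cauchy integrals, as in the Wiener--Hopf method. On $\re z\ge5/4$, both $|\zeta(z)|$ and $|\eta(z)|$ are bounded above and away from zero. This has two consequences.
\begin{enumerate}
\item[(i)] The ratio $F_0/F_1=\eta_0/\eta_1$ is holomorphic and polynomially bounded on $\re s\ge9/4$.
\item[(ii)] On $\re s\le11/4$, the only zeros of $F_2$ are simple zeros at $1$ and $2$, and $1/F_2$ is bounded outside small discs around them.
\end{enumerate}
Hence $Q=F_0/(F_1F_2)$ is holomorphic on the strip $9/4\le\re s\le11/4$, and there $|Q(s)|\le C|s|^{N-2}$ for some integer $N\ge2$. Since $F_1(1)=1/2$, the function $Q$ has at most a simple pole at $s=1$. Let $b$ be its residue, and define
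\begin{align*}
Q_-(s)&=s^N\int_{(11/4)}\frac{Q(z)}{z^N(z-s)}\,dz+\frac b{s-1}&&(\re s<11/4),\\
Q_+(s)&=-s^N\int_{(9/4)}\frac{Q(z)}{z^N(z-s)}\,dz-\frac b{s-1}&&(\re s>9/4).
\end{align*}
By Cauchy's formula, $Q_-+Q_+=Q$ inside the strip. The two definitions
\[
(A_1,A_2)=
\begin{cases}
\bigl(F_2Q_-,\ F_0/F_2-F_1Q_-\bigr)&(\re s<11/4),\\
\bigl(F_0/F_1-F_2Q_+,\ F_1Q_+\bigr)&(\re s>9/4)
\end{cases}
\]
therefore agree where both apply, and each solves the equation.

The only possible poles are at $s=1$ and $s=2$. At $s=1$, $A_1$ is regular because $F_2(1)=0$, and $A_2=F_1(Q-Q_-)$ is regular by the choice of $b$. At $s=2$, the ratio $F_0/F_2$ is regular because $\zeta(-2)=0$. Finally, $Q_-$ is polynomially bounded on $\re s\le5/2$ outside a disc around $1$, and $Q_+$ is polynomially bounded on $\re s\ge5/2$. With (i) and (ii), this gives the required growth.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:weights}}

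\begin{proof}
We define the weights by Mellin inversion, as in multiplicative deconvolution \citep{belomestny2020}. Consider cases (a) and (b) first, and put
\[
g_j(r)=\int_{(a)}A_j(s)\mu_p(s)r^{s-1}\,ds\qquad(a\le\sigma).
\]
Since $\mu_p$ decays exponentially in vertical strips, $g_j$ does not depend on $a$. The choice $a=\sigma$ gives $|g_j(r)|\le Cr^{\sigma-1}$.

For $r\ge1$ take $a=-r^2$, and write $z=(p-s)/2$. Then $|z|\ge(1+|s|)/4$. The recursion for $\Gamma$ gives $|\Gamma(z)|\le\Gamma(\re z+N)|z|^{-N}$ for every positive integer $N$. Fix $N$ so large that $|A_j(s)|\le C(1+|s|)^{N-2}$. Stirling's formula then yields
\[
|g_j(r)|\le Cr^{-r^2-1}2^{r^2/2}\,\Gamma(r^2/2+p/2+N)\le Cr^Ce^{-r^2/2}.
\]
Let $f(r)\propto r^{p-1}e^{-r^2/2}$ be the density of $\|X\|$. The functions $w_j=\re(g_j)/f$ satisfy the stated bounds.

Now fix $a\in(0,\sigma)$. The function $g_j(r)r^{-a}$ is integrable, so Fourier inversion gives $\int_0^\infty g_j(r)r^{-s}dr=A_j(s)\mu_p(s)$ on $\re s=a$. For $t\ne0$, \eqref{eq:inversion} and Fubini's theorem give
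\begin{align*}
\sum_{j=1}^2\int_0^\infty g_j(r)V_j(rt)\,dr
&=\int_{(a)}\Gamma(s)\{A_1\eta_1+A_2\eta_2\}(s)\,\mu_p(s)|t|^{-s}ds\\
&=\int_{(a)}\Gamma(s)\eta_0(s)\mu_p(s)|t|^{-s}ds=\int_0^\infty f(r)V_0(rt)\,dr.
\end{align*}
The first and last expressions also agree at $t=0$, by dominated convergence. Take real parts, set $t=\beta^\top X/\|X\|$, and average over $X/\|X\|$, which is independent of $\|X\|$. This proves the identity.

In case (c) we have $p\ge3$. Take the function $g_1$ of case (b) with $\sigma=1$. Only its bound for $r\le1$ must be improved. Move the line of integration from $\re s=1$ to $\re s=7/4$, using horizontal segments at the heights given by (F4). Their contributions tend to zero because $\mu_p$ decays exponentially. Under (Z), the line $\re z=1/4$ stays at distance at least $1/4$ from the zeros of $\zeta$. By (F3), the new integral is $O(r^{3/4})$. The poles crossed are the simple poles at $s=2-\varrho$, and by (Z) their residues have modulus at most
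\[
C\,r^{1/2}\,|\varrho|^C\,e^{-(\pi/4-1/2)|\im\varrho|}.
\]
These bounds are summable by (F3). Hence $|g_1(r)|\le Cr^{1/2}$ for $r\le1$, as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Write $\widehat R=\widehat S-m\widehat L$ and $\delta=n^{-1/p}$. By Proposition~\ref{prop:weights}, the bias of $\widehat L$ comes only from trimming. Since the $U_j$ are bounded,
\[
|\E\widehat L-L(G)|\le C\int_0^\delta r^{\sigma-1}dr\le Cn^{-\sigma/p},\qquad
\mathrm{Var}(\widehat L)\le\frac Cn\Bigl(1+\int_\delta^1r^{2\sigma-p-1}dr\Bigr).
\]
The variance bound is $O(n^{-2\sigma/p})$ if $\sigma<p/2$, and $O(\log n/n)$ if $\sigma=p/2$. The theorem follows from \eqref{eq:decomp} and Proposition~\ref{prop:observed}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rates}}

\begin{proof}
Part~1 follows from Theorem~\ref{thm:hidden} and from Theorem~\ref{thm:upper} with $\sigma=p/2$.

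For part~2, note that $2-\Theta\le3/2\le p/2$. Every positive $\sigma<2-\Theta$ is thus admissible, which gives the upper bound. For the lower bound, apply Theorem~\ref{thm:zero} with $\tau=1$ to zeros whose real parts are arbitrarily close to $\Theta$.

For part~3, a zero on the critical line gives $\cM_n\ge cr_n$. If some nontrivial zero lies off the line, then by symmetry some zero has $\vartheta>1/2$. In that case, and also if a zero on the line has $\ell\ge2$, Theorem~\ref{thm:zero} gives $\cM_n/r_n\to\infty$. Under (Z), Theorem~\ref{thm:upper} applies with $\sigma=3/2$.

In part~4, either $m\ge4$ or $p\le2$, so $\sigma=p/2$ is admissible. For the lower bound, fix $\beta\ne0$ and compare $\delta_0$ with $G=(1-\epsilon)\delta_0+\epsilon\delta_\beta$, where $\epsilon\le1/2$. We have $R_m^*(\delta_0)=0$, while Pinsker's inequality gives $R_m^*(G)\ge\epsilon\KL(P_{\delta_\beta}\|P_G)\ge c\epsilon$. Also $\chi^2(P_G\|P_{\delta_0})\le C\epsilon^2$. The two-point inequality with $\epsilon=cn^{-1/2}$ completes the proof.
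\end{proof}

\end{document}
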